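# The generalized dichotomic search in parallel: logarithmically many rounds for any number of objectives

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The dichotomic search for a problem with $p$ objectives maintains an inner approximation of the upper image and solves a weighted sum problem for each of its facets. These problems can be solved simultaneously, in one *round*. We show that, for every $p$ and every compact outcome set of range $R$, additive error $\varepsilon$ is reached in $O(p\log(R/\varepsilon))$ rounds. On linear programs the search can need this many rounds once $\varepsilon/R$ is below a constant multiple of $p^{-2}$. Suppose further that the extreme points are rational, with numerators and common denominators at most $\Delta$, and that the solver returns extreme points. Then the search ends exactly after $O(p^2\log(p\Delta))$ rounds. For fixed $p$, a variant needs only $O(\log\Delta/\log\log\Delta)$ rounds and an output-polynomial number of weighted sums. No deterministic weighted sum method with that amount of work can do better.

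**KEYWORDS**

Multiobjective, Pareto, Dichotomic search, Parallel complexity, Benson's algorithm

## 1. Introduction

This paper determines how far the dichotomic search can be parallelized. We consider the problem

$$\min_x\ (f_1(x),\dots,f_p(x))\quad\text{s.t.}\quad x\in X, \tag{1}$$

with $p\ge2$, outcome set $Y:=f(X)$ and *upper image* $P:=\operatorname{conv}(Y)+\mathbb R^p_{\ge0}$. For a multiobjective linear program (MOLP), the nondominated points of $P$ form the entire Pareto set. For an integer or mixed-integer program, the extreme points of $P$ are the extreme supported outcomes.

The dichotomic search computes $P$ by weighted sums when $p=2$ [3, 7]. Adelgren and Bennett [1] propose a generalized dichotomic search (GDS) for arbitrary $p$, based on an inner approximation by simplices. They also name parallelization as a goal for their biobjective procedure. Their manuscript does not specify how GDS updates its approximation, so we use the convex hull update of [8, 11, 17]. That update is dual to Benson's outer approximation algorithm [5].

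The existing analyses for $p\ge3$ count subproblems one at a time. For fixed $p$, their number is polynomial in the number $V$ of extreme points [6, 16]. Greedy refinement reaches error $\varepsilon$ in $O(\varepsilon^{-(p-1)/2})$ steps [13]; see [4] for convex vector optimization. As bounds on the number of rounds, these estimates can be exponential in the input length. Parallel and batch variants of outer approximation are studied in [2]. For $p=2$ the picture is much better: the error decays rapidly under subdivision [18], and an area argument bounds the recursion depth by $O(\log(1/\varepsilon))$ [9]. We know of no logarithmic bound for any $p\ge3$.

We prove such a bound for all $p$ at once. Below, $\mathrm{err}_t$ is the additive error after $t$ rounds of Algorithm 1, and $\tau\ge0$ is the tolerance of that algorithm.

**Theorem 1.** *If $Y$ is compact and lies in a cube of side $R$, then*

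$$\mathrm{err}_t\le 2\tau+4R\exp\!\big(-t/(10^4p)\big).$$

*Conversely, for all $p\ge2$ and $t\ge0$ there is a MOLP with $R=1$ on which the search, started from the lexicographic optima, has $\mathrm{err}_t\ge(8p)^{-1}\exp(-80(1+t/p))$.*

Thus, with $\tau\le\varepsilon/4$, the worst-case number of rounds of GDS is $\Theta(p\log(R/\varepsilon))$ whenever $\varepsilon/R\le cp^{-2}$, for an absolute constant $c>0$. The upper bound does not depend on the number of extreme points. It also holds for Benson's algorithm on a bounding box (Proposition 6).

Exact computation requires an arithmetic hypothesis.

**Assumption A.** $P$ is the sum of $\mathbb R^p_{\ge0}$ and the convex hull of its $V$ extreme points. Each extreme point has the form $z/h$, where $z\in\mathbb Z^p$, $\|z\|_\infty\le\Delta$ and $h\in\{1,\dots,\Delta\}$. The starting points and all answers of the weighted sum solver are extreme points of $P$.

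Consider a feasible rational MOLP of encoding length $L$ whose objectives are bounded below. With lexicographic tie-breaking, Assumption A holds, and $\log\Delta=O(L)$ by Cramer's rule.

**Theorem 2.** *Under Assumption A, GDS with $\varepsilon=\tau=0$ computes $P$ in $O(p^2\log(p\Delta))$ rounds.*

**Theorem 3.** *Fix $p\ge2$ and make Assumption A, with $\Delta$ known. Consider the deterministic algorithms that access the problem only through weighted sums and solve a number of them polynomial in $V$ and $\log\Delta$. The best worst-case number of rounds of such an algorithm is $\Theta(\log\Delta/\log\log\Delta)$.*

## 2. Definitions and Notation

Let $\mathbf 1$ be the all-ones vector, let $e_1,\dots,e_p$ be the unit vectors, and write $r_+:=\max\{r,0\}$. For $\lambda$ in $\Lambda:=\{\lambda\in\mathbb R^p_{\ge0}:\lambda\cdot\mathbf 1=1\}$, the *weighted sum problem* is

$$WSP(\lambda):\qquad \varphi(\lambda):=\min\{\lambda\cdot y:y\in Y\}.$$

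The solver returns an optimal $y\in Y$. A *round* is a batch of such problems whose weights are all chosen before any of them is solved. We count rounds and weighted sum problems. We do not count the computation between rounds.

From now on $Y$ is compact and, after a translation, $Y\subseteq[0,R]^p$ with $R>0$. Under Assumption A we may replace $Y$ by the set of extreme points of $P$ and take $R=2\Delta$.

Given a nonempty finite set $S_t\subseteq Y$, put $Q_t:=\operatorname{conv}(S_t)+\mathbb R^p_{\ge0}$. Each facet inequality of $Q_t$ can be written uniquely as

$$g_i(y):=s_i-\lambda^i\cdot y\le0,\qquad \lambda^i\in\Lambda,\quad s_i\in[0,R].$$

We call $g_i$ a *facet function*. The error of $Q_t$ is

$$\mathrm{err}_t:=\max_i\max_{y\in Y}g_i(y)=\min\{d\ge0:P+d\mathbf 1\subseteq Q_t\}.$$

## 3. The Generalized Dichotomic Search in Rounds

**Algorithm 1** Parallel GDS.
**Input:** A nonempty finite set $S_0\subseteq Y$, an accuracy $\varepsilon\ge0$ and a tolerance $\tau\ge0$.
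**Output:** A set $S_t$ with $P+\varepsilon\mathbf 1\subseteq Q_t\subseteq P$.

1. **for** $t=0,1,2,\dots$ **do**
2. &emsp;Compute the facet functions $g_i$ of $Q_t$.
3. &emsp;Solve $WSP(\lambda^i)$ for all $i$ in parallel, obtaining points $y^i$.
4. &emsp;**if** $\mathrm{err}_t=\max_i g_i(y^i)\le\varepsilon$ **then return** $S_t$.
5. &emsp;Form $S_{t+1}$ by adding to $S_t$ enough of the points $y^i$ that

$$\min_{y\in S_{t+1}}\lambda^i\cdot y\le\varphi(\lambda^i)+\tau\qquad\text{for all } i. \tag{2}$$

Adding every $y^i$ satisfies (2). So does the *greedy filter*, which scans the answers in any order. It keeps $y^i$ only if $\lambda^i\cdot y^i<\lambda^i\cdot y-\tau$ for every point $y$ stored so far.

For fixed $p$, the polyhedron $Q_t$ has $O(|S_t|^{\lfloor p/2\rfloor})$ facets by the upper bound theorem [15]. Under Assumption A, each round therefore contains $O(V^{\lfloor p/2\rfloor})$ weighted sum problems.

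**The accelerated search.** Theorem 3 uses a variant with $\tau=0$, an accuracy $0<\varepsilon\le R$ and a parameter $w\ge1$. Put

$$\gamma:=\frac{1}{24p}\Big(\frac{\varepsilon}{4R}\Big)^2,\qquad \Gamma:=\{(1+1/w)^{-j}:0\le j\le J\},$$

where $J$ is the least integer with $(1+1/w)^{-J}\le\gamma$. Then $|\Gamma|=O(w\log(pR/\varepsilon))$. In each round the variant solves the weighted sum problem for every normalized vector $\sum_{i\in I}\alpha_i'\lambda^i$, where $I$ is a nonempty set of at most $p$ facets and each $\alpha'_i\in\Gamma$. It stores all the answers.

## 4. An Illustrative Example

Let $p=2$ and $M=2^k$, and let $Y$ be the convex hull of the points

$$v^i:=(i,\,(M-i)^2),\qquad i=0,\dots,M. \tag{3}$$

If $\lambda_2>0$, then $\lambda\cdot v^i=\lambda_2(i-\xi)^2+\text{const}$, where $\xi:=M-\lambda_1/(2\lambda_2)$. So $WSP(\lambda)$ returns an index nearest to $\xi$. The normal of the chord from $v^l$ to $v^r$ has $\xi=(l+r)/2$. Starting from $v^0$ and $v^M$, each round therefore bisects every chord, and all $2^k+1$ points are found in $k$ rounds.

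In the plane, the points still missing beyond a chord lie in a triangle, and the triangles of the next round are smaller ones inside it. For $p\ge3$ this nesting is lost, because one new point can destroy many facets and create facets that reach across several old ones. We therefore do not follow individual facets. We show that a moment of the cap cut off by *any* new facet is smaller, by a fixed factor, than the corresponding moment of some old facet.

## 5. Theoretical Results

Let $K\subset\mathbb R^p$ be a compact convex set with nonempty interior, and let $q:=p+1$. For an affine function $\ell$ define

$$\Phi(\ell):=\int_K\ell(y)_+^{\,q}\,dy .$$

In Propositions 1–3, $\ell$ is affine with $m:=\max_K\ell>0$. Its cap is $C:=\{y\in K:\ell(y)\ge0\}$. The symbol $\mathbb E$ denotes expectation under the probability density $\ell^q/\Phi(\ell)$ on $C$.

The first proposition is a version of the known fact that a convex body lies in a dilate of its inertia ellipsoid by a factor linear in the dimension [14].

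**Proposition 1.** *Every affine function $u$ satisfies $\mathbb E|u|\ge \max_C|u|/(8q)$.*

*Proof.* Let $A:=\max_C|u|$ be attained at $z\in C$. Put $\rho:=1/(2q)$ and $T(y):=(1-\rho)y+\rho z$. Then $T$ maps $C$ into $C$, has Jacobian $(1-\rho)^p$, and satisfies $\ell(T(y))\ge(1-\rho)\ell(y)$. Restricting the expectation to $T(C)$ and changing variables gives

$$\mathbb E|u|\ge(1-\rho)^{2q-1}\,\mathbb E|u\circ T|\ge e^{-1}\big(\rho A-\mathbb E|u|\big).$$

Hence $\mathbb E|u|\ge A/(2q(e+1))\ge A/(8q)$. $\square$

The next proposition says that if a near-maximizer of $\ell'$ misses the cap of $\ell$, then $\ell'$ differs substantially from $\ell$ on that cap.

**Proposition 2.** *Let $\ell'$ be affine and $\tau\ge0$. Suppose that some $y'\in K$ has $\ell'(y')\ge\max_K\ell'-\tau$ and $\ell(y')\le-2\tau$. Then $\max_C|\ell'-\ell|\ge m/4$.*

*Proof.* Let $z$ maximize $\ell$ on $K$. Choose $\theta\in(0,1]$ so that $z':=(1-\theta)z+\theta y'$ has $\ell(z')=0$. Then $\theta\le m/(m+2\tau)$, so $\theta\tau\le m/2$. Since $\ell'(y')\ge\ell'(z)-\tau$, we obtain $\ell'(z')\ge\ell'(z)-m/2$. Therefore

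$$(\ell'-\ell)(z')-(\ell'-\ell)(z)\ge m/2 .$$

Both $z$ and $z'$ lie in $C$, and the claim follows. $\square$

**Proposition 3.** *Suppose that $\ell=\sum_i\alpha_i\ell_i$ is a convex combination of affine functions, and that $\max_C|\ell_i-\ell|\ge m/4$ for all $i$. Then $\max_i\Phi(\ell_i)\ge(1+1/3200)\,\Phi(\ell)$.*

*Proof.* Put $r_i:=(\ell_i-\ell)/\ell$, which is defined almost everywhere on $C$. We have

$$\sum_i\alpha_ir_i=0,\qquad \Phi(\ell_i)\ge\Phi(\ell)\,\mathbb E(1+r_i)_+^q .$$

Since $\ell\le m$, Proposition 1 gives $\mathbb E|r_i|\ge x_0:=1/(32q)$.

The function $\chi(x):=(1-x)_+^q-1+qx$ is convex and nondecreasing for $x\ge0$. For every real $r$,

$$(1+r)_+^q\ge1+qr+\chi(|r|).$$

This is an equality for $r\le0$. For $r\ge0$, both sides have the same value and derivative at $0$, and the left side has the larger second derivative. Jensen's inequality now yields

$$\sum_i\alpha_i\frac{\Phi(\ell_i)}{\Phi(\ell)}\ge1+\chi(x_0).$$

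Finally, Taylor's formula and $q\ge3$ give

$$\chi(x_0)\ge\tfrac12q(q-1)x_0^2(1-x_0)^{q-2}\ge\tfrac12\cdot\tfrac23\cdot\tfrac1{1024}\cdot\tfrac{31}{32}>\tfrac1{3200}.\qquad\square$$

The exponent $q$ has to grow with $p$ for this argument to give a gain that is independent of the dimension.

To pass from $\Phi$ back to the error, suppose that $\max_K\ell-\min_K\ell\le D$ and $0<m\le R\le D$. Shrink $K$ toward a maximizer of $\ell$ by the factor $m/(2D)$. On the shrunken set we have $\ell\ge m/2$, so

$$\Phi(\ell)\ge\Big(\frac m{2D}\Big)^{2p+1}R^q\operatorname{vol}(K). \tag{4}$$

**Proposition 4.** *Algorithm 1 satisfies $\mathrm{err}_t\le2\tau+4R\exp(-t/(10^4p))$.*

*Proof.* Take $K:=\operatorname{conv}(Y)+[0,R]^p$. A facet function has the same maximum on $K$ as on $Y$. On $K$ it takes values in $[-2R,R]$ and varies by at most $2R$. Define

$$\mu_t:=\max_i\Phi(g_i-2\tau),$$

where $g_i$ ranges over the facet functions of $Q_t$. Then $\mu_0\le R^q\operatorname{vol}(K)$.

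Let $g(y)=s-\lambda\cdot y$ be a facet function of $Q_{t+1}$. Put $\ell:=g-2\tau$, and assume that $\Phi(\ell)>0$. Apply linear programming duality to the minimization of $\lambda\cdot y$ over $Q_t$. This gives $\alpha\ge0$, with at most $p$ nonzero entries, such that

$$\lambda=\sum_i\alpha_i\lambda^i,\qquad\sum_i\alpha_is_i=\min_{y\in Q_t}\lambda\cdot y=:s+\delta .$$

Here $\sum_i\alpha_i=1$ because all weights lie in $\Lambda$. Also $0\le\delta\le R$, because $Q_t\subseteq Q_{t+1}$. Thus

$$\ell=\sum_i\alpha_i\ell_i,\qquad \ell_i:=g_i-\delta-2\tau. \tag{5}$$

By (2), for each $i$ some $y'\in S_{t+1}$ satisfies $\ell_i(y')\ge\max_K\ell_i-\tau$. Since $y'\in Q_{t+1}$, it also satisfies $\ell(y')\le-2\tau$. Propositions 2 and 3 give

$$(1+1/3200)\,\Phi(\ell)\le\max_i\Phi(\ell_i)\le\mu_t .$$

Hence $\mu_{t+1}\le\mu_t/(1+1/3200)$.

If $\mathrm{err}_t>2\tau$, apply (4) with $D=2R$ to $g_i-2\tau$ for a most violated facet of $Q_t$. We obtain

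$$\Big(\frac{\mathrm{err}_t-2\tau}{4R}\Big)^{2p+1}\le(1+1/3200)^{-t}.$$

The result follows from $\ln(1+1/3200)\ge1/3201$ and $2p+1\le5p/2$. $\square$

This proves the first half of Theorem 1. The speed is compatible with a small approximation, by a packing argument in the manner of Dudley [10] and Kamenev [13].

**Proposition 5.** *With $\varepsilon>0$, $\tau=\varepsilon/4$ and the greedy filter, Algorithm 1 adds at most $\lceil3\sqrt{pR/\varepsilon}\,\rceil^{p-1}$ points in total.*

*Proof.* To a point $y$ added for the weight $\lambda$, assign the vector

$$\Psi:=\big((y_j-y_p)/R-\lambda_j\big)_{j<p}\in[-2,1]^{p-1}.$$

Suppose that $y'$ was added earlier, for the weight $\lambda'$. Then $\lambda\cdot(y'-y)>\tau$ and $\lambda'\cdot(y-y')\ge0$. Define

$$u:=\big((y'_j-y'_p)-(y_j-y_p)\big)_{j<p}/R,\qquad v:=(\lambda_j-\lambda_j')_{j<p}.$$

The entries of $\lambda-\lambda'$ sum to zero, so $u\cdot v=(\lambda-\lambda')\cdot(y'-y)/R>\tau/R$. Consequently

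$$\|\Psi'-\Psi\|^2=\|u+v\|^2\ge4\,u\cdot v>\varepsilon/R .$$

A cube of side $\sqrt{\varepsilon/(pR)}$ therefore contains at most one of the vectors $\Psi$. $\square$

We next consider Benson's outer approximation on a bounding box. Start with $O_0:=[0,R]^p$. In round $t+1$, for every vertex $v$ of $O_t$, compute

$$d(v):=\min\{d\in\mathbb R:v+d\mathbf 1\in P\}=\max_{\lambda\in\Lambda}\big(\varphi(\lambda)-\lambda\cdot v\big)$$

and a maximizing $\lambda$. If $d(v)>0$, impose the cut $\lambda\cdot y\ge\varphi(\lambda)$. Let $O_{t+1}$ be the resulting polytope.

**Proposition 6.** *Every $x\in O_t$ satisfies $d(x)\le6R\exp(-t/(10^4p))$.*

*Proof.* Take $K:=\{(\lambda,s):\lambda\in\Lambda,\ -R\le s\le\varphi(\lambda)\}$. This is a convex body in $\mathbb R^p$, with coordinates $\lambda_1,\dots,\lambda_{p-1},s$. For $x\in[0,R]^p$ put $\ell_x(\lambda,s):=s-\lambda\cdot x$. Then $\max_K\ell_x=d(x)\le R$, and $\ell_x$ varies by at most $3R$ on $K$.

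Let $x\in O_{t+1}$ have $m:=d(x)>0$. Write $x=\sum_i\alpha_iv_i$ as a convex combination of vertices of $O_t$, so that $\ell_x=\sum_i\alpha_i\ell_{v_i}$.

- If $d(v_i)\le0$, then $|\ell_{v_i}-\ell_x|\ge m$ at a maximizer of $\ell_x$.
- If $d(v_i)>0$, then the cut generated by $v_i$ is a maximizer of $\ell_{v_i}$ at which $\ell_x\le0$. So Proposition 2 applies with $\tau=0$.

By Proposition 3, $\max_{x\in O_t}\Phi(\ell_x)$ falls by the factor $1+1/3200$ in every round. Now apply (4) with $D=3R$, as in the proof of Proposition 4. $\square$

**Proposition 7.** *Under Assumption A, either $\mathrm{err}_t=0$ or $\mathrm{err}_t\ge(p\Delta)^{-(p+1)}$.*

*Proof.* Consider the cone in $\mathbb R^{p+1}$ generated by the vectors $(e_j,0)$ and the vectors $(z,h)$ that represent the points of $S_t$. A facet of $Q_t$ corresponds to a facet of this cone, which is spanned by $p$ independent generators. By Cramer's rule, its inequality can be written as $n\cdot y\ge\sigma$ with integers $\sigma$ and $0\le n_j\le p!\,\Delta^p$. If an extreme point $z/h$ of $P$ violates it, the normalized violation is

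$$\frac{\sigma h-n\cdot z}{h\|n\|_1}\ge\frac1{p\cdot p!\,\Delta^{p+1}}\ge(p\Delta)^{-(p+1)}.\qquad\square$$

Propositions 4 and 7, with $R=2\Delta$ and $\tau=0$, prove Theorem 2.

**Proposition 8.** *Let $w\ge(128q)^2$. The accelerated search has $\mathrm{err}_t\le\varepsilon$ as soon as $t\ge4\ln(4R/\varepsilon)/\ln w$.*

*Proof.* Use $K$, $\mu_t$ and the decomposition (5) from the proof of Proposition 4, with $\tau=0$. Note that $|\ell_i|\le3R$ on $K$. Put $\eta:=\varepsilon/(4R)$. If $m=\max_K\ell<R\eta^2$, then $\Phi(\ell)\le\eta^{2q}R^q\operatorname{vol}(K)$.

Suppose instead that $m\ge R\eta^2$. Round each $\alpha_i$ down to an element $\alpha_i'$ of $\Gamma\cup\{0\}$. Then $0\le\alpha_i-\alpha_i'\le\alpha_i/w+\gamma$, and $\alpha'\ne0$ because some $\alpha_i$ is at least $1/p$. The set $S_{t+1}$ contains a maximizer of $\ell':=\sum_i\alpha_i'\ell_i$. Proposition 2 therefore gives

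$$\frac m4\le\max_C|\ell'-\ell|\le\frac1w\sum_i\alpha_i\max_C|\ell_i|+3pR\gamma .$$

The last term equals $R\eta^2/8$, which is at most $m/8$. Proposition 1 then yields $\sum_i\alpha_i\mathbb E|\ell_i|\ge wm/(64q)$.

On $C$ we have $\sum_i\alpha_i\ell_i\ge0$, so the positive parts contribute at least half of this sum. Hence some $i$ has $\mathbb E(\ell_i)_+\ge wm/(128q)$. By Jensen's inequality,

$$\frac{\Phi(\ell_i)}{\Phi(\ell)}\ge\mathbb E\Big(\frac{(\ell_i)_+}{m}\Big)^q\ge\Big(\frac w{128q}\Big)^q\ge w^{q/2}.$$

The two cases together show, by induction, that

$$\mu_t\le\max\{w^{-qt/2},\eta^{2q}\}\,R^q\operatorname{vol}(K).$$

For the stated $t$ the maximum is $\eta^{2q}$, which is at most $\eta^{2p+1}$. Inequality (4) with $D=2R$ gives $\mathrm{err}_t\le4R\eta=\varepsilon$. $\square$

For the upper bound in Theorem 3, fix $p$ and choose

$$\varepsilon=\tfrac12(p\Delta)^{-(p+1)},\qquad w=\max\{(128q)^2,\log\Delta\}.$$

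By Propositions 7 and 8, $P$ is found in $O(\log\Delta/\log\log\Delta)$ rounds. If $Q_t$ has $F$ facets, the round contains at most $(F|\Gamma|+1)^p$ weighted sum problems. This number is polynomial in $V$ and $\log\Delta$.

## 6. Lower Bounds

We first construct a MOLP on which GDS finds one point per round and needs on the order of $p$ rounds to reduce the error by a constant factor. Put $a:=1/32$ and

$$\kappa_j:=\frac{2p-j}{4p^2}\in\Big(\frac1{4p},\frac1{2p}\Big),\qquad j=1,\dots,p-1.$$

Define

$$c_0:=1-\kappa_1,\qquad c_j:=\kappa_j-\kappa_{j+1}\ \ (1\le j\le p-2),\qquad c_{p-1}:=\kappa_{p-1}+a,\qquad c_p:=-a .$$

These numbers sum to $1$, and all but $c_p$ are positive. Moreover $c_0>3/4$ and

$$c_0c_{p-1}-a=c_0\kappa_{p-1}-a\kappa_1>0. \tag{6}$$

Let $y^j:=e_j$ for $j\le p$, let $y^{p+1}:=\frac12e_1+\frac1{4p}\mathbf 1$, and set

$$y^{n+1}:=\sum_{j=0}^pc_j\,y^{n-j}\qquad(n\ge p+1).$$

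This recurrence says exactly that

$$y^n+\sum_{j=1}^{p-1}\kappa_jy^{n-j}-a\,y^{n-p}\quad\text{does not depend on } n\ge p+1. \tag{7}$$

For $n\ge p+1$ let $\Sigma_n:=\operatorname{conv}\{y^{n-p},\dots,y^n\}$. The simplex $\Sigma_{p+1}$ is full-dimensional. Since $c_p\neq0$, so is every $\Sigma_n$. Let $\beta^n_j$ be the barycentric coordinate of $\Sigma_n$ belonging to the vertex $y^{n-j}$.

**Proposition 9.** *For $n\ge p+1$ and $k\ge1$, we have $\beta^n_j(y^{n+k})>0$ for $0\le j\le p-1$, and $\beta^n_0(y^{n+k})<1$. Furthermore, for $n\ge p+1$, the point $y^n$ has positive entries whose sum is less than $1$.*

*Proof.* For $k\ge0$, the numbers $b_j(k):=\beta_j^n(y^{n+k})$ do not depend on $n$. Write $B_k:=b_0(k)$, so that $B_0=1$, and put $B_k:=0$ for $k<0$.

Express $y^{n+k}$ in terms of $\Sigma_{n+1}$ and substitute the recurrence for $y^{n+1}$. This gives $b_j(k)=b_{j+1}(k-1)+c_jB_{k-1}$, with $b_{p+1}:=0$. Unrolling, we get $b_p(k)=-aB_{k-1}$ and, for $j\le p-1$,

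$$b_j(k)=\sum_{i=j}^{p-2}c_iB_{k-1-i+j}+D_{k-p+j},\qquad D_l:=c_{p-1}B_l-aB_{l-1}.$$

Assume inductively that $B_l\ge c_0B_{l-1}>0$ for $1\le l<k$. By (6), $D_l>0$ for $0\le l<k$, while $D_l=0$ for $l<0$. Hence $b_j(k)\ge c_jB_{k-1}>0$ for $j\le p-2$, and $b_{p-1}(k)=D_{k-1}>0$. The case $j=0$ completes the induction.

By (7),

$$B_k=1-\sum_{j=1}^{p-1}\kappa_jB_{k-j}+aB_{k-p}.$$

This is less than $1$ for $1\le k<p$. For $k\ge p$ we have $B_{k-j}\ge c_0^{p-j}B_{k-p}\ge B_{k-p}/2$ and $\sum_j\kappa_j\ge1/8$. The sum is then at least $B_{k-p}/16$, which exceeds $aB_{k-p}$. So again $B_k<1$.

Finally, for $k\ge1$,

$$y^{p+1+k}=B_k\,y^{p+1}+\sum_{j=1}^pb_j(k)\,e_{p+1-j}.$$

Entries $2,\dots,p$ are positive. The first entry is at least $B_k/2-aB_{k-1}>0$. The entries sum to $1-B_k/4<1$. The claim for $y^{p+1}$ itself is immediate. $\square$

**Proposition 10.** *Let $t\ge0$ and $T\ge p+t+1$. Consider the MOLP that minimizes $\sum_{n=1}^Tx_ny^n$ over the standard simplex. Started from $S_0=\{e_1,\dots,e_p\}$, Algorithm 1 has $\mathrm{err}_t\ge(8p)^{-1}\exp(-80(1+t/p))$.*

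*Proof.* By Proposition 9, $Y\subseteq[0,1]^p$ and the points of $S_0$ are the lexicographic optima. Put

$$U_r:=\operatorname{conv}\{y^1,\dots,y^{p+r}\}+\mathbb R^p_{\ge0},\qquad F_r:=\operatorname{conv}\{y^{r+1},\dots,y^{r+p}\}.$$

We claim that:

- $F_r$ is a facet of $U_r$, and $y^{p+r+1}$ violates its inequality;
- every other facet inequality of $U_r$ holds strictly at every $y^n$ with $n>p+r$.

For $U_0=\{y\ge0:\mathbf 1\cdot y\ge1\}$ this is Proposition 9. Suppose that it holds for $r$, and let $n=p+r+1$. Then $y^n$ violates exactly one facet inequality of $U_r$ and satisfies the others strictly.

Apply the beneath–beyond theorem [12, §5.2] after homogenization. It shows that the facets of $U_{r+1}$ are those of $U_r$ other than $F_r$, together with those of $\Sigma_n$ other than $F_r$. The new inequalities are $\beta_j^n\ge0$ for $j=1,\dots,p$. For $j<p$ they hold strictly at all later points, by Proposition 9. For $j=p$ the facet is $F_{r+1}$, and $\beta^n_p(y^{n+1})=-a<0$. This proves the claim.

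The facet function of $F_r$ is a positive multiple of $\beta^n_0$. This function is nonpositive at earlier points, equals $1$ at $y^n$, and is less than $1$ at later points. So the weighted sum problem for $F_r$ returns $y^n$, and the other facets return points of $U_r$. It follows that $Q_t=U_r$ for some $r\le t$.

It remains to estimate the violation of $F_r$. Write $\beta:=\beta^n_0$ and $x_i:=|\beta(y^{n-i})|$, so that $x_i\le1$ for $i\le p$. By (7), for $p<i<n$,

$$x_i\le32\Big(1+x_{i-p}+\sum_{j=1}^{p-1}\kappa_jx_{i-p+j}\Big).$$

Let $\rho:=1+80/p$. Then $\rho^p\ge81$ and $\sum_j\kappa_j\rho^{j-p}\le1/160$. Since $32(2/81+1/160)<1$, induction gives $x_i\le\rho^i$. In particular, $|\beta|\le G:=\rho^{p+r}$ at $y^1,\dots,y^{p+1}$.

Now $\beta(y^{p+1})=\sum_jy_j^{p+1}\beta(e_j)+\beta(0)/4$, so $|\beta(0)|\le7G$. Each partial derivative $\beta(e_j)-\beta(0)$ is thus at most $8G$ in absolute value. The normalized facet function of $F_r$ is $\beta/\|\nabla\beta\|_1$, and its value at $y^n$ is at least $1/(8pG)$. Finally, $G\le\exp(80(1+t/p))$. $\square$

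This completes Theorem 1. The last proposition applies to arbitrary choices of weights. It is the usual adversary argument for parallel search; related adversaries for sequential weighted sum methods appear in [9].

**Proposition 11.** *Let $M:=\lfloor\sqrt\Delta\rfloor$ and suppose that $(W+1)^t\le M/2$. No deterministic algorithm that solves at most $W$ weighted sum problems per round can determine $P$ within $t$ rounds on all MOLPs with at most $2t+3$ extreme points, all integral and in $[0,\Delta]^p$.*

*Proof.* Use subsets of the points (3) that contain $v^0$ and $v^M$, with the other $p-2$ objectives equal to zero. Every chosen point is an extreme point of $P$. A weight with $\lambda_2=0$ is answered by $v^0$. Any other weight is answered by the chosen index nearest to its value $\xi$, with ties going to the smaller index.

The adversary maintains an integer interval $[l,r]$, initially $[0,M]$, with three properties:

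- both endpoints are chosen;
- all indices outside the interval are decided;
- no queried value $\xi$ lies in its interior.

Given the $W$ queries of a round, it takes $W+1$ consecutive subintervals of length $\lfloor(r-l)/(W+1)\rfloor$. One of them has no queried value in its interior and becomes the new interval. The adversary chooses its endpoints and rejects all undecided indices outside it. No answer given so far depends on the interior indices.

After $t$ rounds the interval has length $\lfloor M/(W+1)^t\rfloor\ge2$. Reject every interior index except possibly $l+1$. The instances with and without $v^{l+1}$ are both consistent with all answers, and they have different upper images. $\square$

The instances in this proof have $V=O(\log\Delta)$. At each stage, the answers given so far are consistent with such an instance. An algorithm as in Theorem 3 therefore uses $W=(\log\Delta)^{O(1)}$ queries per round against this adversary, and needs $\Omega(\log\Delta/\log\log\Delta)$ rounds. This completes Theorem 3.

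## 7. Conclusion

The logarithmic depth of the biobjective dichotomic search persists for every number of objectives, at the price of a factor $p$ that this search cannot avoid. In particular, the whole Pareto set of a rational MOLP of length $L$, with objectives bounded below, is obtained in $O(p^2L)$ rounds of weighted sum problems, even when it has exponentially many extreme points.

Our constants have not been optimized, and we have not shown that the factor $p^2$ in Theorem 2 is necessary. When $p$ is not fixed, a single round may contain exponentially many subproblems. For mixed-integer problems our results concern the convex hull of the outcomes, so they do not cover unsupported Pareto points.
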